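# Exactly Self-Normalizing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of self-normalizing networks rests on a compression. However many incoming weights a neuron has, they are supposed to affect its distribution through only two numbers, their sum and their sum of squares. We ask whether such a compression can be exact, allowing any piecewise smooth nonlinear activation function, any input distribution, and any finite number of summary statistics. We prove that this happens in just one case: the inputs are Cauchy distributed and the activation function is, up to sign, a meromorphic Pick function such as the tangent. In that case the neurons of a layer need not be independent, and we determine all weight patterns for which they remain exactly Cauchy. This yields networks that provably self-normalize at every finite width. For a scaled tangent unit, all nonnegative weights with row sums at least one, all biases, and all input densities, the law of each neuron approaches a nearly standard Cauchy law that depends only on the network. Finally, we show that exact self-normalization forces exploding gradients, and we find the smallest possible growth rate.

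## Introduction

Many methods for designing deep networks follow a few statistics of a neuron from layer to layer. Klambauer et al. [1] used this idea to construct the scaled exponential linear unit (SELU). They keep the weights fixed, treat the data as random, and summarize a weight vector by $\omega=\sum_j w_j$ and $\tau=\sum_j w_j^2$. If the incoming activations are independent and the net input is normal, a mapping $g$ carries mean and variance to the next layer. For SELUs this mapping has an attracting fixed point.

However, a finite network satisfies neither assumption. Mean-field theory justifies similar recursions for random weights at infinite width [2]. Methods for a given network propagate covariances [3], higher cumulants [4], or the parameters of a stable law [5], and all of them incur an approximation error. We therefore ask: **is there a nonlinear network in which finitely many numbers summarize the weights of a neuron exactly, and can such a network self-normalize?**

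The closest earlier results concern the Cauchy distribution. Pitman and Williams [6] found functions that preserve it, and Letac [7] determined all functions that preserve the Cauchy family. Knight [8] characterized this family among location-scale families by invariance under all Möbius maps. Berry and Trujillo [9] did so among two-parameter families of densities. These results fix either the family or the maps. We fix neither, and we allow any number of parameters.

Theorem 1 shows that Cauchy laws and Pick functions are nevertheless the only solution. Theorem 2 identifies the weights for which this solution survives dependence between neurons. Theorem 3 establishes self-normalization for the resulting finite networks, and Theorem 4 gives its sharp cost in gradient growth.

## Exactly Self-Normalizing Networks

**Networks and summaries.** We consider layers
$$z^\ell=W^\ell x^{\ell-1}+b^\ell,\qquad x^\ell=f(z^\ell),$$
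of arbitrary finite widths. Weights and biases are deterministic, no weight row is zero, and the input $x^0$ is random.

An *activation function* $f:\mathbb R\to\mathbb R$ is assumed to be $C^2$ outside a set $S$ that has finitely many points in each bounded interval. Kinks, jumps and poles are allowed on $S$. We call $f$ *nonlinear* if it does not agree off $S$ with a single affine function.

We first grant the independence assumption of [1] by considering tree-shaped networks. Let $P$ be a law on $\mathbb R$ that is not a point mass. The *incoming variables* of layer 1 have law $P$. Let $\mathcal F_\ell$ be the set of laws of
$$b+\sum_{j=1}^n w_jx_j,\qquad n\ge1,\quad b\in\mathbb R,\quad w_j>0,$$
where the $x_j$ are independent incoming variables of layer $\ell$. The incoming variables of layer $\ell+1$ are the variables $f(Z)$ with the law of $Z$ in $\mathcal F_\ell$.

**Definition 1 (Exact summary).** The pair $(f,P)$ has an *exact summary of size $K\ge1$* if the following holds in every layer. For any independent incoming variables $x_1,\dots,x_n$, there is a continuous map $T:(0,\infty)^n\to\mathbb R^K$ such that $T(w)$ determines the law of $\sum_jw_jx_j$.

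The normal approximation in [1] uses $T(w)=(\omega,\tau)$. Definition 1 asks for much less, since $T$ may be chosen anew for every collection of incoming variables. For example, it holds whenever all net inputs lie in some $K$-parameter family of laws, with parameters that depend continuously on the weights.

**Characterizing the activation function.** Let $\mathbb H$ be the upper half-plane. For $\zeta=\mu+i\sigma\in\mathbb H$, let $\mathcal C(\zeta)$ be the Cauchy law with location $\mu$ and scale $\sigma$. A *Pick unit* is an activation function given off $S$ by
$$f(x)=c_0+c_1x+\sum_{p\in S}a_p\left(\frac1{p-x}-\frac p{1+p^2}\right),\tag{1}$$
where $c_0\in\mathbb R$, $c_1\ge0$, $a_p\ge0$, and $0<\sum_pa_p/(1+p^2)<\infty$. It extends to a meromorphic function that maps $\mathbb H$ into $\mathbb H$. Examples are $\tan x$ and $x-1/x$.

**Theorem 1 (Classification of Exact Summaries).** *Let $f$ be a nonlinear activation function. The pair $(f,P)$ has an exact summary of some finite size if and only if $P$ is a Cauchy law and $f$ or $-f$ is a Pick unit. In that case size two suffices.*

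*Proof sketch (full proof in Section A2.1).* By invariance of domain, the logarithms $-\psi$ of the characteristic functions in one layer span a finite-dimensional space. We then pass a small signal through a point where $f''\ne0$. The first-order term reproduces each $\psi$ in the next layer, and the second-order term creates the products $i\theta\psi_1'\psi_2'$. Since the dimension cannot keep growing, the derivatives $\psi'$ span a finite-dimensional algebra. They are therefore constant, which characterizes Cauchy laws. ∎

In particular, no locally bounded nonlinear activation function has an exact summary, whatever the input law. This covers SELU, ReLU, tanh and GELU. Likewise, no input law with finite variance has one, whatever the nonlinearity.

**Removing the independence assumption.** Neurons that share inputs are dependent, so Theorem 1 does not yet describe ordinary networks. The *sign* of a path of nonzero weights is the sign of their product. We call the weights *sign-coherent* if, for every input and every neuron, all paths between the two have the same sign. Nonnegative weights are sign-coherent, and so are arbitrary weights on a tree.

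**Theorem 2 (Exact Propagation).** *Let $f$ be a Pick unit.*

*(a) Suppose the weights are nonnegative and the inputs are independent with laws $\mathcal C(\zeta_j)$. Then every net input and every activation has law $\mathcal C(\xi)$, where $\xi$ is its value when the network is evaluated at the complex input $(\zeta_j)_j$.*

*(b) Given real weights, all net inputs are Cauchy for all biases and all independent Cauchy inputs if and only if the weights are sign-coherent.*

The proof is in Section A2.2. Part (a) applies the classical Poisson integral argument behind [6, 7] in several variables. Related identities for dependent Cauchy variables are due to Williams [10] and to Pillai and Meng [11].

**The location and scale mapping.** In the setting of Theorem 2(a), suppose the lower activations share the parameter $\zeta$. A neuron with weight sum $\omega$ and bias $b$ then has activation parameter
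$$g(\zeta)=f(\omega\zeta+b).$$
This identity holds at every width, however dependent the lower activations are.

We choose the *scaled tangent unit*
$$f(x)=\lambda\tan(\alpha x),\qquad \alpha>0,\quad\lambda=\coth\alpha .\tag{2}$$
The value of $\lambda$ makes the standard Cauchy law $\mathcal C(i)$ a fixed point for $\omega=1$ and $b=0$. With $u=\alpha(\omega\mu+b)$ and $v=\alpha\omega\sigma$, the mapping $g$ reads
$$\tilde\mu=\frac{\lambda\sin2u}{\cos2u+\cosh2v},\qquad \tilde\sigma=\frac{\lambda\sinh2v}{\cos2u+\cosh2v}.\tag{3}$$

**Self-normalization for unnormalized weights and arbitrary data.** Let $d_{\mathbb H}$ be the hyperbolic distance with line element $|d\zeta|/\operatorname{Im}\zeta$. For vectors we take the maximum over coordinates. We write $\mathrm{TV}$ for total variation distance and $\mathbf 1$ for the all-ones vector.

**Theorem 3 (Stable and Attracting Domain).** *Use the unit (2), arbitrary biases, and nonnegative weights with all row sums at least $\omega_0$, where $\gamma:=\lambda\alpha\omega_0>1$. Let $y>0$ solve $y=\gamma\tanh y$, and put*
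$$\kappa=\frac{2y}{\sinh2y},\qquad \Omega=\left\{\mu+i\sigma:\ |\mu|\le\frac\lambda{\sinh2y},\ \ \lambda\tanh y\le\sigma\le\lambda\coth y\right\}.$$

*(a) Every layer maps vectors with entries in $\Omega$ to such vectors and contracts their distances by the factor $\kappa<1$. In particular, for every $\omega\ge\omega_0$ and every $b$, the mapping $g$ has a unique fixed point in $\Omega$, which attracts all of $\Omega$.*

*(b) Let $\xi^\ell_k\in\Omega$ be the activations for the complex input $i\lambda\tanh(y)\mathbf 1$. For any random input vector $X$, an independent standard Cauchy variable $C$, and $0<s\le1$,*
$$\mathrm{TV}\big(x_k^\ell,\mathcal C(\xi_k^\ell)\big)\le \mathrm{TV}(X,X+sC\mathbf 1)+A\,s^{-q}\kappa^\ell .\tag{4}$$
*The constants $A$ and $q$ depend only on $\alpha$ and $\omega_0$.*

The proof is in Section A2.3. For the iteration of a single function of one variable, convergence of this kind belongs to the ergodic theory of inner functions [12].

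If $X$ has a density, the first term in (4) tends to zero with $s$, by continuity of translations in $L^1$. Hence the left side tends to zero with depth, uniformly over hidden widths, admissible weights and biases. The coordinates of $X$ may be dependent. For a standard normal input in $\mathbb R^d$, the first term is at most
$$\mathrm E\min(1,s\sqrt d\,|C|)\le\sqrt{2s}\,d^{1/4}.$$
Thus $O(\log(d/\varepsilon))$ layers give accuracy $\varepsilon$.

The theorem applies throughout any training procedure that respects the weight constraints. The condition $\gamma>1$ is sharp. If $\gamma\le1$, all row sums equal $\omega_0$, and the biases vanish, then (3) drives the scale of standard Cauchy inputs to zero.

**The cost in gradient growth.** Controlling the variance does not prevent SELU gradients from exploding under random weights [13, 14]. In the exact theory we can bound this effect for every admissible activation function and every choice of normalized weights.

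**Theorem 4 (Sharp Gradient Growth).** *Let $f$ be a Pick unit with $f(i)=i$ and contraction rate $\kappa=|f'(i)|<1$. Take nonnegative weights with row sums one, zero biases, and independent standard Cauchy inputs. Then every activation is standard Cauchy, and its gradient with respect to the input satisfies*
$$\mathrm E\log\|\nabla x_k^\ell\|_1\ \ge\ \ell\,\log\left(1+\sqrt{1-\kappa^2}\right).$$
*Equality holds at width one for $f(x)=\frac{1+\kappa}2x-\frac{1-\kappa}{2x}$.*

The proof is in Section A2.4. The extremal function is a generalized Boole transformation, whose Lyapunov exponent was computed in [15].

## Examples

**SELU with normalized weights.** The proof of Theorem 1 uses small weights and varying biases. For SELU the obstruction already appears at $\omega=0$, $\tau=1$. Let $x_1,\dots,x_n$, with $n\ge3$, be SELUs of independent standard normal variables. Their common law is sub-Gaussian but not normal, so it has infinitely many nonzero cumulants by Marcinkiewicz's theorem.

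The law of $\sum_jw_jx_j$ therefore determines $\sum_jw_j^k$ for infinitely many $k$. Near a vector whose entries have distinct nonzero moduli, these sums determine $w$, because the largest differing entry dominates. The normalized weights form a manifold of dimension $n-2$ that contains such vectors. By invariance of domain, a summary needs at least $n-2$ numbers, so no compression is possible.

**A scaled tangent network.** For $\alpha=2$ and $\omega_0=1$ we get $\lambda\approx1.0373$, $y=2$, and $\kappa<0.147$. On $\Omega$,
$$|\mu|\le0.039,\qquad 1\le\sigma\le1.077 .$$
Mean and variance can be normalized by a bounded readout of the activation $x=f(z)$:
$$r=\frac{2\sqrt2\,\lambda x}{\lambda^2+x^2}=\sqrt2\sin(2\alpha z).$$
If $z\sim\mathcal C(\zeta)$ and $\rho=e^{2i\alpha\zeta}$, then $r$ has mean $\sqrt2\operatorname{Im}\rho$ and variance $1-|\rho|^2$. When the lower parameters lie in $\Omega$, we have $|\rho|\le e^{-4}$. The mean is then within $0.026$ of zero and the variance within $0.00034$ of one.

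With a signed linear output layer, the first-layer readouts already approximate every continuous function on a compact set. Indeed, a compactly supported measure that annihilates them has a Fourier transform that vanishes on an open set, so the measure is zero.

**One incoherent sign.** Let $z$ be Cauchy. The sum $\tan z+\tan(z+\pi/2)=-2\cot2z$ is Cauchy, although each term determines the other. The difference equals $2/\sin2z$ and never lies in $(-2,2)$.

## Conclusion

Among nonlinear networks, an exact finite summary of the weights exists only for Cauchy inputs and Pick units, up to sign. With dependent neurons, exactness for all biases holds precisely for sign-coherent weights. For scaled tangent units, the fixed-point argument of [1] becomes a statement about the finite network itself. Its costs are unavoidable: the activation function has poles, the activations have no variance, and gradients at an attracting fixed point grow exponentially. Our results concern the laws of single neurons. We have run no experiments and make no claim about how well these networks train.

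## Appendix

Section A1 collects standard facts. Section A2 proves the theorems, using the lemmata of Section A3.

### A1 Background

The *exponent* of a random variable $Z$ is the continuous function $\psi$ with $\psi(0)=0$ and $\mathrm Ee^{i\theta Z}=e^{-\psi(\theta)}$. It is defined for $\theta\ge0$ up to the first zero of the characteristic function. Exponents add under independent sums, and $-Z$ has exponent $\bar\psi$. The law $\mathcal C(\zeta)$ has exponent $-i\zeta\theta$. We use the following classical results.

- **Invariance of domain.** A nonempty open subset of $\mathbb R^{K+1}$ has no continuous injection into $\mathbb R^K$.
- **Poisson formula.** If $Z\sim\mathcal C(\zeta)$ and $h$ is bounded, then $\mathrm Eh(Z)$ is harmonic in $\zeta$. It equals $h(\zeta)$ if $h$ is bounded and holomorphic on $\mathbb H$ and continuous up to $\mathbb R$.
- **Harnack's inequality.** The density ratio of $\mathcal C(\zeta)$ and $\mathcal C(\xi)$ is at least $e^{-d_{\mathbb H}(\zeta,\xi)}$. Hence their total variation distance is at most $d_{\mathbb H}(\zeta,\xi)$.
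- **Nevanlinna representation.** Every holomorphic $G:\mathbb H\to\mathbb H$ has the form (1), with the sum replaced by an integral against a nonnegative measure. The measure vanishes on each open interval to which $G$ extends continuously with real values, and $G$ is increasing there.

### A2 Proofs of the Theorems

#### A2.1 Proof of Theorem 1

Suppose $P$ is Cauchy and $\pm f$ is a Pick unit. By Theorem 2(a) for one neuron, all incoming variables are Cauchy. If their parameters are $\zeta_j$, then $T(w)=\sum_jw_j\zeta_j\in\mathbb R^2$ is an exact summary.

Conversely, suppose there is an exact summary of size $K$. Let $V_\ell$ be the real span of the exponents of the laws in $\mathcal F_\ell$. By Lemma 1, $\dim V_\ell\le K+1$. Also $\dim V_1\ge2$, since $V_1$ contains $i\theta$ and the exponent of $P$, whose real part is not zero.

By Lemma 3, $f''$ does not vanish identically off $S$. By Lemma 2, $V_\ell$ is contained in $U_\ell$, which is $V_{\ell+1}$ or its complex conjugate. The dimensions are thus nondecreasing, and $V_\ell=U_\ell$ for some $\ell\le K$. Fix this $\ell$.

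Let $\mathcal A$ be the complex span of $\{\psi':\psi\in V_\ell\}$. For $\psi_1,\psi_2\in V_\ell$, Lemma 2 gives $i\theta\psi_1'\psi_2'\in V_\ell$. By Lemma 1(a), this function equals $\theta\psi_3'$ for some $\psi_3\in V_\ell$. Therefore
$$\psi_1'\psi_2'=-i\psi_3'\in\mathcal A .$$
So $\mathcal A$ is a finite-dimensional algebra of continuous functions on $(0,\infty)$. The powers of any element are linearly dependent. The element therefore takes finitely many values, and by continuity it is constant.

It follows that $V_\ell$ consists of linear functions. By the inclusions above, so do $V_1,\dots,V_{\ell+1}$. A law with a linear exponent is Cauchy or a point mass. Thus $P$ is Cauchy and $\mathcal F_1$ contains every Cauchy law. For each Cauchy variable $Z$, the variable $f(Z)$ is nonconstant and has its exponent in $V_2$, so it is Cauchy.

By Lemma 4, $f$ or $-f$ is the continuous boundary value on $\mathbb R\setminus S$ of a holomorphic self-map of $\mathbb H$. The Nevanlinna measure of this map is carried by $S$. It is nonzero because $f$ is nonlinear. This gives (1). ∎

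#### A2.2 Proof of Theorem 2

**Part (a).** We allow different Pick units at different neurons. Let $X\in\mathbb R^d$ be the input, and assume inductively that almost surely no net input below layer $\ell$ lies in $S$.

A net input $Z$ of layer $\ell$ extends to a holomorphic map $F:\mathbb H^d\to\mathbb H$. By the induction hypothesis, $F(X+it\mathbf 1)\to Z$ almost surely as $t\downarrow0$. For $\theta\ge0$ the function $e^{i\theta F}$ is bounded by one. The Poisson formula in each variable gives
$$\mathrm Ee^{i\theta F(X+it\mathbf 1)}=e^{i\theta F(\zeta+it\mathbf 1)}.$$
Letting $t\downarrow0$ shows that $Z\sim\mathcal C(F(\zeta))$. In particular, $Z$ avoids $S$ almost surely. The same argument now applies to $f\circ F$, which completes the induction.

**Part (b), sufficiency.** Fix a neuron $v$. Each ancestor $u$ of $v$ is an input or is reached from one. Hence all paths from $u$ to $v$ have a common sign $\epsilon_u$. The variables $\epsilon_ux_u$ form a network with nonnegative weights and with activation functions $x\mapsto\epsilon_uf(\epsilon_ux)$. These are Pick units, so part (a) applies.

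**Part (b), necessity.** Let $\ell\ge2$ be the first layer containing a neuron $v$ that is reached from some input $j$ by paths of both signs. Set the biases below layer $\ell-1$ to zero. By sufficiency, the inputs for which no net input below layer $\ell-1$ lies in $S$ form an open set $O$ of full measure. Choose a line parallel to the $j$-th axis that meets $O$ in a set of full measure, and parametrize it by $t$.

On this line, the net input of $v$ is
$$\phi(t)=b+\sum_kw_kf\big(u_k(t)+b_k\big).$$
The lower layers are sign-coherent and $f'>0$. Each $u_k$ is therefore constant or has a derivative of one strict sign on $O$. By the choice of $v$, there are indices $k,m$ with $w_ku_k'>0>w_mu_m'$.

Choose a pole $p$ of $f$ and two sufficiently close points $t_1\ne t_2$ of the line in $O$. Choose $b_k$ and $b_m$ so that
$$u_k(t_1)+b_k=u_m(t_2)+b_m=p.$$
Choose the remaining biases so that these are the only net inputs of layer $\ell-1$ that lie in $S$ at $t_1$ or $t_2$. This is possible because $S$ is discrete and $u_k,u_m$ are locally strictly monotone. Then $\phi'\to+\infty$ at $t_1$ and $\phi'\to-\infty$ at $t_2$.

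Suppose the net input of $v$ were Cauchy for all independent Cauchy inputs. It is jointly continuous in the inputs at almost every point of the line. Center the other inputs on the line and let their scales tend to zero. Then $\phi(Z)$ is a nonconstant weak limit of Cauchy variables, hence Cauchy, for every Cauchy $Z$. By Lemma 4 and the Nevanlinna representation, one of $\pm\phi$ is increasing on all its intervals of continuity. This contradicts the behavior at $t_1$ and $t_2$. ∎

#### A2.3 Proof of Theorem 3

We need three estimates. Put $k(v)=2v/\sinh2v$, which is decreasing, with $k(0)=1$.

First, if $\alpha\operatorname{Im}\zeta\ge\eta>0$, then (3) gives
$$|\operatorname{Re}f(\zeta)|\le\frac\lambda{\sinh2\eta},\qquad\lambda\tanh\eta\le\operatorname{Im}f(\zeta)\le\lambda\coth\eta .\tag{5}$$
Since $(f(\zeta)-i\lambda)/(f(\zeta)+i\lambda)=-e^{2i\alpha\zeta}$, we also have $d_{\mathbb H}(f(\zeta),i\lambda)\le\log\coth\eta$.

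Second, the identity $|\cos(u+iv)|^2=(\cos2u+\cosh2v)/2$ gives
$$\frac{|f'(\zeta)|\operatorname{Im}\zeta}{\operatorname{Im}f(\zeta)}=k(\alpha\operatorname{Im}\zeta).$$

Third, nonnegative weights satisfy
$$\frac{|\sum_jw_j\,d\zeta_j|}{\sum_jw_j\operatorname{Im}\zeta_j}\le\max_j\frac{|d\zeta_j|}{\operatorname{Im}\zeta_j}.$$

Moving all coordinates along geodesics at constant speed, we see that the affine part of a layer does not increase distances. The sets $\{\alpha\operatorname{Im}\zeta\ge\eta\}$ are geodesically convex. Consequently a layer contracts the distance of two vectors by $k(\eta)$ whenever all their net inputs lie in this set.

**Part (a).** For entries in $\Omega$, every net input $\zeta$ satisfies $\alpha\operatorname{Im}\zeta\ge\gamma\tanh y=y$. Invariance follows from (5), and the contraction factor is $k(y)=\kappa$. Banach's theorem on the compact set $\Omega$ gives the fixed point.

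**Part (b).** Replacing $X$ by $X+sC\mathbf 1$ changes the law of any activation by at most the first term in (4). Now condition on $X=x$. The network becomes one with the single Cauchy input $C$ and nonnegative weights. By Theorem 2(a), its activations have laws $\mathcal C(\zeta^\ell_k)$, where $\zeta^\ell$ is the complex forward pass from $x+is\mathbf 1$.

Define
$$\eta_1=\min(\alpha\omega_0s,y),\qquad\eta_{\ell+1}=\gamma\tanh\eta_\ell .$$
By (5), in both passes $\zeta^\ell$ and $\xi^\ell$, the net inputs of layer $\ell$ have imaginary part at least $\eta_\ell/\alpha$. Hence, for every $x$,
$$d_{\mathbb H}(\zeta^\ell,\xi^\ell)\le2\log(\coth\eta_1)\prod_{j=2}^\ell k(\eta_j).\tag{6}$$

Put $\beta=(2\gamma/y)\tanh(y/2)$, which lies in $(1,2)$. By concavity of $\tanh$,
$$\eta_{j+1}\ge\beta\eta_j\quad\text{if }\eta_j\le y/2,\qquad y-\eta_{j+1}\le(2-\beta)(y-\eta_j)\quad\text{otherwise.}$$
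Therefore $\sum_j(y-\eta_j)=O(1+\log(1/s))$. Since $\log k$ is Lipschitz on $[0,y]$, the right side of (6) is at most $As^{-q}\kappa^\ell$. Harnack's inequality and averaging over $x$ give (4). ∎

#### A2.4 Proof of Theorem 4

The complex forward pass from $i\mathbf 1$ is constant. By Theorem 2(a), all net inputs and activations are standard Cauchy.

**One unit.** Let $C$ be standard Cauchy. Put $M(\zeta)=(\zeta-i)/(\zeta+i)$ and $B=M\circ f\circ M^{-1}$. Then $M(C)$ is uniform on the unit circle, and
$$|B'(M(x))|=f'(x)\frac{1+x^2}{1+f(x)^2}.$$
The variable $\log(1+C^2)$ is integrable and $f(C)$ has the law of $C$. Hence $h:=\mathrm E\log f'(C)$ equals the mean of $\log|B'|$ over the circle.

The function $B$ maps the disc to itself, with $B(0)=0$ and $|B'(0)|=\kappa$. It is analytic and unimodular on the circle, except possibly at $1$. By the Schwarz lemma we can write
$$B(u)=u\,N(R(u)),$$
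where $N$ is an automorphism of the disc with $|N(0)|=\kappa$, and $R$ is a self-map of the disc with $R(0)=0$ and the same boundary regularity as $B$.

Along the circle, the argument of such a self-map increases at a speed equal to the modulus of its derivative. Thus $|B'|=1+|N'(R)|\,|R'|$. Factoring $u$ out of $R$ shows in the same way that $|R'|\ge1$. Moreover $R$ preserves the uniform law, because $R^m$ has mean $R(0)^m=0$ for all $m\ge1$. Therefore
$$h\ge\int_0^{2\pi}\log\left(1+\frac{1-\kappa^2}{|1-\kappa e^{it}|^2}\right)\frac{dt}{2\pi}=\int_0^{2\pi}\log(2-2\kappa\cos t)\frac{dt}{2\pi}=\log\left(1+\sqrt{1-\kappa^2}\right).$$
Here we used that $\log|1-\kappa e^{it}|$ has mean zero.

**The network.** All partial derivatives are nonnegative, so $D_k^\ell=\|\nabla x_k^\ell\|_1$ satisfies
$$D_k^\ell=f'(z_k^\ell)\sum_jW_{kj}^\ell D_j^{\ell-1},\qquad D_j^0=1 .$$
The negative parts of the logarithms are integrable, since $|B'|\ge1$ gives $f'(x)\ge1/(1+x^2)$. Concavity of the logarithm yields
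$$\mathrm E\log D_k^\ell\ge h+\sum_jW_{kj}^\ell\,\mathrm E\log D_j^{\ell-1}\ge\ell h$$
by induction. At width one these are equalities. For the Boole unit in the statement, $f(i)=i$, $f'(i)=\kappa$, and $B$ has degree two. Then $R$ is a rotation, so the bound on $h$ is also an equality. ∎

### A3 Lemmata Required for the Proofs

Lemmata 1–3 assume that $f$ is nonlinear and that $(f,P)$ has an exact summary of size $K$.

**Lemma 1 (The Space of Exponents).** *The characteristic functions of the laws in $\mathcal F_\ell$ have no zeros. Their exponents span a real vector space $V=V_\ell$ of dimension at most $K+1$, with the following properties.*

*(a) Its elements are real analytic on $(0,\infty)$, and $\psi\mapsto\theta\psi'$ is a bijection of $V$.*

*(b) If laws with exponents $\psi_k\in V$ converge weakly, then the limit has an exponent $\psi\in V$, and $\psi_k\to\psi$ in $V$.*

*(c) There are $t_1,\dots,t_N>0$ and $\epsilon>0$ such that the exponent $\psi\in V$ of any nonconstant variable satisfies, for some $c>0$,*
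$$\sum_j\operatorname{Re}\psi(t_j\theta)\ge c\,\theta^\epsilon\qquad(\theta\ge1).$$

*Proof.* Let $Y_0,\dots,Y_K$ be independent positive multiples of incoming variables. Suppose their exponents $\psi_j$ are defined on $[0,r)$ and are linearly independent there over $\mathbb R$. Since $\psi_j(0)=0$, the distributions $\theta\psi_j'$ on $(0,r)$ are also independent. There are thus complex test functions $\varphi_k\in C_c^\infty(0,r)$ with $\operatorname{Re}\langle\theta\psi_j',\varphi_k\rangle=\delta_{jk}$. Define
$$\Phi_k(t)=\operatorname{Re}\int\sum_{j=0}^K\psi_j(t_j\theta)\,\varphi_k(\theta)\,d\theta,\qquad k=0,\dots,K.$$

Changing variables moves the dependence on $t_j$ into $\varphi_k$. So $\Phi$ is smooth near $t=\mathbf 1$, and its Jacobian at $\mathbf 1$ is the identity. Hence $\Phi$ is locally injective. But $\Phi(t)$ is determined by the law of $\sum_jt_jY_j$, and hence by its summary. The summary would then inject an open subset of $\mathbb R^{K+1}$ continuously into $\mathbb R^K$, which is impossible. Any $K+1$ such exponents are therefore dependent.

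Suppose one of them, $\psi$, belongs to a characteristic function with first zero $r<\infty$. On $[0,r)$ the functions $\psi(t\,\cdot)$, $0<t<1$, are bounded and span a finite-dimensional space. That space contains their pointwise limit $\psi$. This contradicts $\operatorname{Re}\psi(\theta)\to\infty$ as $\theta\uparrow r$. So there are no zeros. Biases contribute only the function $i\theta$, which gives $\dim V\le K+1$.

(a) The dilations $\psi\mapsto\psi(e^t\,\cdot)$ form a continuous one-parameter group on $V$. They therefore equal $e^{tL}$ for a linear map $L$. Thus $\psi(e^t)=(e^{tL}\psi)(1)$ is analytic, and $L\psi=\theta\psi'$. Every element of $V$ is continuous and vanishes at zero, so $e^{tL}\to0$ as $t\to-\infty$. All eigenvalues of $L$ thus have positive real part, and $L$ is invertible.

(b) The exponents converge uniformly on some interval $[0,\theta_0]$. Restriction to this interval is injective on $V$ by (a). Hence they converge in $V$, and so at every $\theta$.

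(c) Choose the $t_j$ so that $\|u\|=\sum_j|u(t_j)|$ is a norm on $\{\operatorname{Re}\psi:\psi\in V\}$. As in (a), dilation by $1/\theta$ has operator norm $O(\theta^{-\epsilon})$ on this space for some $\epsilon>0$. Thus $\|u(\theta\,\cdot)\|\ge c\,\theta^\epsilon\|u\|$ for $\theta\ge1$. For a nonconstant variable, $u=\operatorname{Re}\psi$ is nonnegative and not identically zero. ∎

**Lemma 2 (Curvature Creates Products).** *Suppose $f''$ is not identically zero off $S$. Then one of the spaces $V_{\ell+1}$ and $\overline{V_{\ell+1}}$, denoted $U_\ell$, contains $V_\ell$ and all functions $i\theta\psi_1'\psi_2'$ with $\psi_1,\psi_2\in V_\ell$.*

*Proof.* Choose a compact interval $J$ of positive length and $\delta>0$ such that the closed $\delta$-neighborhood of $J$ avoids $S$. We also require that on this neighborhood $f'f''\ne0$ and $f'$ varies by at most a factor of two. Put $U_\ell=V_{\ell+1}$ if $f'>0$ there, and $U_\ell=\overline{V_{\ell+1}}$ otherwise.

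Let $Z$ have a law in $\mathcal F_\ell$ and exponent $\psi$. For $m\in J$ and $s>0$, the variable
$$Y_{m,s}=\frac{f(m+sZ)-f(m)}{sf'(m)}$$
has its exponent in $U_\ell$. It tends to $Z$ as $s\to0$, so $\psi\in U_\ell$ by Lemma 1(b). This proves the inclusion. We now compute the next order without assuming any moments of $Z$.

*Step 1: large values of $Z$.* A distant value of $m+sZ$ may be mapped close to $f(m)$. To control this, put
$$e(m,s)=\mathrm E\left[\frac{\mathbb 1\{|sZ|>\delta\}}{1+Y_{m,s}^2}\right].$$
We integrate over $m\in J$ and $\rho\le s\le2\rho$. Fix a value $Z=z$ with $|z|>\delta/(2\rho)$, and substitute $x=m+sz$ for $s$. Then $ds=dx/|z|$, and $x$ ranges over an interval of length $|J|+\rho|z|$.

For each $x$, the integral of $(1+Y^2)^{-1}$ over $m$ is $O(\rho)$, uniformly in $x$. This holds because $|Y|\ge c\,|f(x)-f(m)|/\rho$ and $|f'|$ is bounded below on $J$. The double integral is thus $O(\rho(|J|/|z|+\rho))=O(\rho^2)$. Consequently
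$$\int_\rho^{2\rho}\!\!\int_Je(m,s)\,dm\,ds=O(\rho^2)\,\Pr\big(|Z|>\delta/(2\rho)\big)=o(\rho^2).$$
We can therefore choose $s_k\to0$ and $m_k\to m\in J$ with $e(m_k,s_k)=o(s_k)$. Write $Y_k=Y_{m_k,s_k}$, with exponent $\psi_k$. By Lemma 1(b), $\psi_k\to\psi$ in $U_\ell$.

*Step 2: expansion.* Let $\varphi\in C_c^\infty(0,\infty)$, and define the Schwartz function $h(x)=\int\varphi(\theta)e^{i\theta x}d\theta$. The event $|s_kZ|>\delta$ contributes $o(s_k)$ to both $\mathrm Eh(Y_k)$ and $\mathrm Eh(Z)$.

On the complementary event, $Y_k$ lies between $Z/2$ and $2Z$, and Taylor's formula gives $|Y_k-Z|=O(s_kZ^2)$. So $(h(Y_k)-h(Z))/s_k$ is uniformly bounded there. It converges to $aZ^2h'(Z)$, where $a=f''(m)/(2f'(m))\ne0$. By dominated convergence,
$$\mathrm Eh(Y_k)-\mathrm Eh(Z)=s_ka\,\mathrm E[Z^2h'(Z)]+o(s_k).$$
We have $x^2h'(x)=-\int(i\theta\varphi)''e^{i\theta x}d\theta$. Taking expectations and integrating by parts, we obtain
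$$\int\varphi\,(e^{-\psi_k}-e^{-\psi})\,d\theta=s_ka\int\varphi\,Q(\psi)\,e^{-\psi}\,d\theta+o(s_k),\tag{7}$$
where $Q(\psi)=i\theta(\psi''-\psi'^2)$.

*Step 3: passing to the limit in $U_\ell$.* Fix a norm on $U_\ell$ and put $d_k=\|\psi_k-\psi\|+s_k$. Along a subsequence,
$$(\psi_k-\psi)/d_k\to\chi\in U_\ell,\qquad s_k/d_k\to t,\qquad\|\chi\|+t=1 .$$
Divide (7) by $d_k$ and take the limit. Since $\varphi$ is arbitrary, $-\chi=ta\,Q(\psi)$. If $t=0$ then $\chi=0$, which is impossible. Hence $Q(\psi)\in U_\ell$.

Finally, $\mathcal F_\ell$ is closed under independent sums. For exponents $\psi_1,\psi_2$ of laws in $\mathcal F_\ell$ we thus get
$$2i\theta\psi_1'\psi_2'=Q(\psi_1)+Q(\psi_2)-Q(\psi_1+\psi_2)\in U_\ell .$$
Bilinearity extends this to $V_\ell$. ∎

**Lemma 3 (Piecewise Affine Units).** *The function $f''$ is not identically zero off $S$.*

*Proof.* Otherwise there is a point $x_0\in S$ at which two different affine pieces of $f$ meet. By Lemma 1(c), some law in $\mathcal F_1$ has a characteristic function of size $O(e^{-c|\theta|^\epsilon})$. It has a smooth density $p$ with $p'\in L^2$. By adjusting the bias we may assume $p(0)>0$. Let $Z$ have this law.

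If $f$ jumps at $x_0$, then $f(x_0+sZ)$ converges to a two-point law as $s\to0$. By Lemma 1(b), this law has an exponent in $V_2$. Its real part is continuous and periodic, hence bounded. This contradicts Lemma 1(c).

Otherwise the two pieces have a common limit $y_0$ and slopes $a_+\ne a_-$. Then
$$\frac{f(x_0+sZ)-y_0}{s}\longrightarrow Y=a_+Z\,\mathbb 1\{Z>0\}+a_-Z\,\mathbb 1\{Z<0\},$$
so $Y$ has an exponent $\psi\in V_2$. If one slope is zero, $\mathrm Ee^{i\theta Y}$ tends to a positive constant as $\theta\to\infty$. If neither is zero, integration by parts and Plancherel's theorem give
$$-i\theta\,\mathrm Ee^{i\theta Y}=p(0)\left(\frac1{a_+}-\frac1{a_-}\right)+u(\theta),\qquad u\in L^2 .$$
In both cases $\operatorname{Re}\psi(\theta)\le\log\theta+O(1)$ for all $\theta\ge1$ outside a set of finite measure. There are arbitrarily large $\theta$ for which all the points $t_j\theta$ avoid this set. This again contradicts Lemma 1(c). ∎

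The last lemma is essentially Letac's theorem [7]. We include a short proof of the form that we use.

**Lemma 4 (Functions Preserving Cauchy Laws).** *Let $\phi$ be a Borel function such that $\phi(Z)$ is Cauchy for every Cauchy variable $Z$. After possibly replacing $\phi$ by $-\phi$, there is a holomorphic $G:\mathbb H\to\mathbb H$ with $G(\zeta)\to\phi(x)$ as $\zeta\to x$, at every continuity point $x$ of $\phi$.*

*Proof.* For $Z\sim\mathcal C(\zeta)$, let $G(\zeta)$ be the parameter of $\phi(Z)$. The function $G$ is continuous. For each $\theta>0$, the function $e^{i\theta G(\zeta)}=\mathrm Ee^{i\theta\phi(Z)}$ is harmonic. Thus $G$ is real analytic, and
$$i\theta\,\Delta G-4\theta^2\,\partial G\,\bar\partial G=0\qquad\text{for all }\theta>0 .$$
It follows that $\partial G\,\bar\partial G=0$. By analyticity, $G$ is holomorphic or antiholomorphic. Replacing $\phi$ by $-\phi$ replaces $G$ by $-\bar G$, so we may assume the former. As $\zeta$ tends to a continuity point $x$, the variable $\phi(Z)$ tends to $\phi(x)$ in probability. Hence $G(\zeta)\to\phi(x)$. ∎

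### A4 References

[1] G. Klambauer, T. Unterthiner, A. Mayr, S. Hochreiter. Self-normalizing neural networks. *NIPS*, 2017.

[2] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NIPS*, 2016.

[3] S. Kuang, X. Lin. Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307, 2026.

[4] W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton, P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

[5] F. Petersen, A. Mishra, H. Kuehne, C. Borgelt, O. Deussen, M. Yurochkin. Uncertainty quantification via stable distribution propagation. *ICLR*, 2024.

[6] E. J. G. Pitman, E. J. Williams. Cauchy-distributed functions of Cauchy variates. *Ann. Math. Statist.* 38, 916–918, 1967.

[7] G. Letac. Which functions preserve Cauchy laws? *Proc. Amer. Math. Soc.* 67, 277–286, 1977.

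[8] F. B. Knight. A characterization of the Cauchy type. *Proc. Amer. Math. Soc.* 55, 130–135, 1976.

[9] H. Berry, L. Trujillo. Geometric origin of exact mean-field reductions: Möbius symmetry and the Lorentzian ansatz. arXiv:2605.23669, 2026.

[10] E. J. Williams. Cauchy-distributed functions and a characterization of the Cauchy distribution. *Ann. Math. Statist.* 40, 1083–1085, 1969.

[11] N. S. Pillai, X.-L. Meng. An unexpected encounter with Cauchy and Lévy. *Ann. Statist.* 44, 2016.

[12] J. Aaronson. Ergodic theory for inner functions of the upper half plane. *Ann. Inst. H. Poincaré B* 14, 1978.

[13] G. Philipp, D. Song, J. G. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2017.

[14] Y. Lu, S. Gould, T. Ajanthan. Bidirectionally self-normalizing neural networks. arXiv:2006.12169, 2020.

[15] K. Umeno, K. Okubo. Exact Lyapunov exponents of the generalized Boole transformations. *Prog. Theor. Exp. Phys.*, 2016.
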